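# Minimizing Polyhedral Finite Sums with $\tilde O(n+d+\sqrt{nd/\epsilon})$ Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic Steiner cutting-plane algorithm (SSCP) is introduced for minimizing the average of $n$ piecewise-affine convex functions over a convex body in $\mathbb R^d$. Such averages are the duals of block-structured linear programs, including optimal transport (OT). Each oracle call reveals one active piece of one component. For all $n$ and $d$, SSCP finds a certified $\epsilon$-approximation with
$$\tilde O\big(n+d+\min\{\sqrt{nd/\epsilon},\ n\sqrt d\}\big)$$
calls, where the number of pieces enters only polylogarithmically. The earlier bounds are $\tilde O(n+\sqrt{nd}/\epsilon)$, from smoothing and accelerated variance reduction, and $\tilde O(nd)$, from cutting planes. When $d=\Theta(n)$, the number of passes over the components falls from $\min\{1/\epsilon,n\}$ to its square root. A lower bound shows that it cannot fall below the cube root, up to logarithms.

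## 1 Introduction

Many linear programs consist of $n$ blocks that interact through $d$ linear constraints. Examples are OT, multi-marginal OT, and allocation with bundles of bounded size. The Lagrange dual of such a program is an average of $n$ piecewise-affine functions of a price vector. Evaluating one of them means asking one block for its best response to the prices.

A basic question is how many evaluations are needed. Xie, Luo and Huo [24] studied the regime $d=\Theta(n)$ with prices bounded in the $\ell_\infty$ norm. Their algorithm PDASGD smooths the dual and applies accelerated variance reduction. It solves OT with $\tilde O(n/\epsilon)$ component evaluations, and they identify conditions under which other linear-constrained problems benefit in the same way. It is natural to ask whether $1/\epsilon$ passes is the best that sampling components can achieve.

We show that it is not. The *stochastic Steiner cutting-plane algorithm* (SSCP) needs only $\tilde O(1/\sqrt\epsilon)$ passes in this regime, and at most $\tilde O(\sqrt n)$ passes at any accuracy. These nonsmooth problems can thus be solved at the rate usually associated with smooth ones. No graph structure is used, and there is no hidden additive polynomial in $d$.

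The result concerns oracle calls. Between calls, SSCP evaluates integrals of explicit log-concave functions. We treat these as exact and claim no bound on arithmetic cost.

### 1.1 Related Work

Earlier methods fall into three categories.

(1) The first consists of stochastic gradient methods, including stochastic subgradient descent [19], Katyusha [2] and its primal-dual form PDASGD [24]. The last two are applied after entropic smoothing.

(2) The second consists of cutting-plane methods [19], which evaluate every component in each of $\tilde O(d)$ iterations. The refinements in [13, 14] save calls when components depend on few coordinates. For feasibility problems, Clarkson's reweighting [12, 4] also takes $\tilde O(d)$ passes.

(3) The third requires explicit access to all pieces. It includes area-convexity methods [22, 15], with $\tilde O(1/\epsilon)$ matrix-vector products, and the interior-point method of [16], with $\tilde O(\sqrt{n+d})$ linear system solves on the epigraph formulation. For explicitly given OT and multi-marginal OT, see [6, 5].

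Table 1 compares the first two categories with SSCP. To our knowledge, neither the $\sqrt{nd/\epsilon}$ bound nor the $d+n\sqrt d$ bound was known in the oracle model.

**Table 1:** Component evaluations on the cube $[-1,1]^d$, up to logarithmic factors.

| Algorithm | General $n,d$ | $d=\Theta(n)$ |
|---|---|---|
| Stochastic subgradient [19] | $d/\epsilon^2$ | $n/\epsilon^2$ |
| Smoothing with Katyusha [2, 24] | $n+\sqrt{nd}/\epsilon$ | $n/\epsilon$ |
| Cutting planes [19, 13, 14] | $nd$ | $n^2$ |
| SSCP (this paper) | $n+d+\min\{\sqrt{nd/\epsilon},n\sqrt d\}$ | $\min\{n/\sqrt\epsilon,n^{1.5}\}$ |

Several ingredients are borrowed. Bounding the movement of a Steiner point by the decrease of a width comes from convex body chasing [10, 21, 3]. Gaussian integration by parts is used similarly in [1], the log-partition function underlies the entropic barrier [8], and our sampling weights follow the idea of [12]. Faster rates on domains that are small relative to the Lipschitz geometry appear in [11]. The one deep result that we use is E. Milman's mean-width estimate [17]. The lower bounds use hidden chains and walls in the manner of [18, 23, 9].

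### 1.2 Notations and Definitions

The Euclidean norm and the operator norm are denoted by $\|\cdot\|$, and $\xi$ is a standard Gaussian vector in $\mathbb R^d$. The slope of an affine function $p$ is $a_p$. The notation $\tilde O$ hides powers of $\ln(2ndN/(\epsilon\rho))$, where $N$ bounds the number of pieces per component and $\rho$ is the failure probability.

**Definition 1.** The *Gaussian width* of a compact set $B$ is $\mathrm{gw}(B)=\mathbb E\max_{z\in B}\langle\xi,z\rangle$.

It is translation invariant and monotone under inclusion. For positive definite matrices,
$$T_1^2\preceq T_2^2\quad\Longrightarrow\quad \mathrm{gw}(T_1B)\le \mathrm{gw}(T_2B).\tag{1}$$
Indeed, $T_2\xi$ is distributed as $T_1\xi$ plus an independent centered Gaussian, and Jensen's inequality applies.

### 1.3 Organization

Section 2 formulates the problem. Section 3 presents SSCP and its guarantee, and Section 4 gives comparisons and lower bounds. Section 5 treats linear-constrained problems and OT, and Section 6 lists open questions. Proofs are in the Appendix.

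## 2 Problem Formulation

### 2.1 Polyhedral Finite Sums

Let $Q\subset\mathbb R^d$ be a known compact convex set with nonempty interior. We consider
$$\min_{x\in Q}\ \frac1nF(x),\qquad F=\sum_{i=1}^nf_i.\tag{2}$$

**Assumption 1.** Each $f_i$ is the maximum of at most $N$ affine functions, called its *pieces*. Every piece $p$ satisfies $\max_Qp-\min_Qp\le1$.

The second condition only fixes the scale. On the cube it says that $\|a_p\|_1\le1/2$.

### 2.2 Oracle and $\epsilon$-approximation

Given $i$ and $x\in\mathbb R^d$, the oracle returns a piece $p$ of $f_i$ with $p(x)=f_i(x)$. Ties are broken by a fixed rule. This is the usual first-order oracle for a finite sum.

A point $\hat x\in Q$ is an *$\epsilon$-approximation* if $F(\hat x)\le\min_QF+n\epsilon$. A *certificate* for it consists of a convex combination $\ell_i$ of pieces of each $f_i$ such that
$$F(\hat x)\le\min_Q\sum_i\ell_i+n\epsilon.\tag{3}$$

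## 3 The Algorithm: SSCP

Fix $\epsilon,\rho\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
$$L=\Big\lceil C_0\ln\frac{2ndN}{\epsilon\rho}\Big\rceil,\qquad \eta=\frac1{32},\qquad\kappa=L^9,\qquad\Lambda=\kappa L^3,$$
$$\theta=\begin{cases}\max\{1,\sqrt{d/(n\epsilon)}\},&\epsilon\ge1/n,\\ \sqrt d,&\epsilon<1/n,\end{cases}\qquad K=\lceil\Lambda(n\theta+dL)\rceil .$$

### 3.1 Models, States and Centers

A *model* $\mathcal S=(\mathcal S_1,\dots,\mathcal S_n)$ stores a nonempty set of pieces of each component. We write $m_i=\max_{p\in\mathcal S_i}p$, $M=\sum_im_i$ and $M_*=\min_QM$. Thus $M\le F$.

**Definition 2.** Let $x_0\in Q$ and let $A$ be invertible. The triple $(x_0,A,\mathcal S^0)$ is a *$\Delta$-state* if the following hold.

- **(S1)** There are numbers $u_i$ and vectors $g_i$ such that $\sum_iu_i\le M_*^0+\Delta$ and
$$p(x_0)+\|A^\top(a_p-g_i)\|\le u_i$$
for every piece $p$ of $f_i$, whether stored or not.
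- **(S2)** The set $P=\{x\in Q:M^0(x)\le M^0_*+2\Delta\}$ satisfies $\mathrm{gw}(A^{-1}P)\le\kappa d$.

Condition (S1) controls the true components on an ellipsoid around $x_0$, and it gives $F(x_0)\le M^0_*+\Delta$. Condition (S2) says that this ellipsoid is not too small. The algorithm never needs to know $u_i$ or $g_i$.

Fix a $\Delta$-state. By the minimax theorem, there are convex combinations $\ell_i$ of the pieces in $\mathcal S_i^0$ such that $\ell=\sum_i\ell_i$ has $\min_Q\ell=M_*^0$. Let $\beta=d/(\eta\Delta)$. Let $\omega=(\xi,\zeta_1,\dots,\zeta_n)$ have independent entries, where each $\zeta_i$ is exponential with mean $\eta$.

For a model $\mathcal S\supseteq\mathcal S^0$, define
$$V_\omega(x)=\beta M(x)+\beta\sum_i\zeta_i\big(m_i(x)-\ell_i(x)\big)-\frac1\kappa\langle\xi,A^{-1}x\rangle,\qquad h(\omega)=\ln\int_Pe^{-V_\omega}.$$
Given $\omega$, let $X$ have density proportional to $e^{-V_\omega}$ on $P$. The *potential*, *center* and *shape* of $\mathcal S$ are
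$$\Psi(\mathcal S)=\mathbb E\,h(\omega),\qquad v=\mathbb EX,\qquad J=\frac1\kappa\,\mathbb E\,\mathrm{Cov}(A^{-1}X\mid\omega).$$
They require no oracle calls. Adding pieces can only decrease $h$ and $\Psi$.

### 3.2 Our Algorithm

Given vectors $y_1,\dots,y_L$, a *visit* to component $i$ queries $f_i$ at the points
$$z_{j,\lambda}=\frac{v+\eta L^{-2}AJy_j+\lambda x_0}{1+\lambda},\qquad 1\le j\le L,\quad\lambda\in\{\eta,2\eta,4\eta,\dots,2^L\eta\}.$$
Its *drop* is the decrease of $\Psi$ when the returned pieces are added to the model.

**Algorithm 1** (One phase of SSCP)

1. **Input:** a $\Delta$-state $(x_0,A,\mathcal S^0)$. Set $q_i\leftarrow\theta$ for all $i$.
2. For $t=0,\dots,K-1$:
   - Let $v_t,J_t$ be the center and shape of $\mathcal S^t$. Draw fresh standard Gaussian vectors $y_1,\dots,y_L$. Write $\delta_{t,i}$ for the drop that a visit to $i$ would now have.
   - Draw $i_t$ with probability proportional to $q_i$. Visit it, and add the returned pieces to obtain $\mathcal S^{t+1}$.
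   - Set $q_{i_t}\leftarrow q_{i_t}+\min\{\delta_{t,i_t},\theta\}$.
3. If $\epsilon\ge1/n$, let $\mathcal T=\{0,\dots,K-1\}$. Otherwise, draw $\lceil\Lambda\theta\rceil$ independent uniform times from this set. For each drawn $t$, compute all $\delta_{t,i}$ by visiting every component with the data of step $t$. Let $\mathcal T$ be the multiset of drawn times with $\sum_i\delta_{t,i}\le\eta\theta/2$, and report failure if it is empty.
4. Let $\bar v,\bar J$ be the averages of $v_t,J_t$ over $\mathcal T$.
5. **Output:** $(x_1,A_1,\mathcal S^K)$, where
$$x_1=\frac{\bar v+4\eta x_0}{1+4\eta},\qquad A_1=\frac\eta2A\Big(I+\frac{\bar J}{2L^2}\Big).$$

**Algorithm 2** (SSCP)

1. Query every component at one point $x_0\in Q$ to obtain a model. Let $A$ be the square root of the covariance of the uniform distribution on $Q$. Set $\Delta\leftarrow2n$.
2. While $\Delta>n\epsilon$, replace the state by the output of Algorithm 1 and halve $\Delta$.
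3. **Output:** the final point and the functions $\ell_i$ of the final state.

### 3.3 Convergence Analysis

**Theorem 1.** Under Assumption 1, SSCP makes
$$O\Big(L^{16}\big(n+d+\min\{\sqrt{nd/\epsilon},\ n\sqrt d\}\big)\Big)$$
oracle calls. With probability at least $1-\rho$, it returns an $\epsilon$-approximation to problem (2) together with a certificate.

**Remark 1.** The square root arises as follows. A phase has total drop $\tilde O(d)$ and makes about $n\theta+d$ visits. Violations with drop at most $\theta$ are absorbed, after averaging, by the ellipsoid inherited from the previous phase. Only $\tilde O(d/\theta)$ visits have a larger drop, and each accounts for an error of order $1/\theta$ in the average. The error in $F$ is therefore $\tilde O(d/\theta^2)$. The averaged shape $\bar J$ restores the ellipsoid for the next phase.

## 4 SSCP Improves the Complexity

On the cube, entropic smoothing gives components that are $\tilde O(1/\epsilon)$-smooth in the Euclidean norm, and the squared radius is $d$. This leads to the term $\sqrt{nd}/\epsilon$ for Katyusha and PDASGD. Theorem 1 reduces that term by a factor of $1/\sqrt\epsilon$, without using gradients of smoothed components. At high accuracy, it improves on cutting planes by a factor of $\min\{n,\sqrt d\}$.

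The term $d$ is necessary even for $n=1$ [19, 7]. For $n\ge d$, put $T=\min\{d,d/(n\epsilon)\}$, so that SSCP makes $\tilde O(1+\sqrt T)$ passes. The next theorem limits further improvement.

**Theorem 2.** There are absolute constants $c,C_2>0$ with the following property. Let $Q=[-1,1]^d$, $n\ge d\ge2$ and $T\ge C_2\ln n$. Consider a randomized algorithm that returns an $\epsilon$-approximation with probability at least $2/3$.

(a) If it does so on all instances satisfying Assumption 1 with $N=2d+2$, it needs at least $cn(T/\ln n)^{1/3}$ calls in the worst case.

(b) If it does so when components may have infinitely many pieces, it needs at least $cn(T/\ln n)^{1/2}$ calls.

For the class in Theorem 1, the optimal exponent of $T$ thus lies between $1/3$ and $1/2$. We do not close this gap. By part (b), any exponent below $1/2$ must exploit the bound on $N$.

## 5 Apply SSCP to Linear-constrained Problems and OT

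### 5.1 Recover a Primal Solution

Suppose that block $i$ has at most $N$ options. Option $p$ has cost $c_p$ and resource vector $r_p\in\mathbb R^d$ with $\|r_p\|_1\le1$. Each block chooses a distribution $\pi_i$ on its options. Assume that the problem
$$\mathrm{OPT}=\min_\pi\Big\{c(\pi)=\frac1n\sum_{i,p}\pi_{ip}c_p\ :\ r(\pi)=\frac1n\sum_{i,p}\pi_{ip}r_p=b\Big\}$$
is feasible. A *best-response query* $(i,x)$ returns an option of block $i$ that maximizes $\langle r_p,x\rangle-c_p$.

**Corollary 1.** For $0<\epsilon<4R$, with probability at least $1-\rho$, one can find $\pi$ such that
$$c(\pi)+R\|r(\pi)-b\|_1\le\mathrm{OPT}+\epsilon$$
using $\tilde O(n+d+\min\{\sqrt{ndR/\epsilon},n\sqrt d\})$ best-response queries.

Here the hidden logarithms involve $R/\epsilon$. The guarantee holds for the returned solution itself, whereas the general primal bounds in [24] concern its expectation.

### 5.2 Round to a Transport Plan

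Consider OT with a fixed number $k\ge2$ of marginals on $n$ atoms each, and a nonnegative cost tensor $C$. A *row query* specifies $i$ and prices $x$. It returns a tuple $(j_2,\dots,j_k)$ maximizing $\sum_lx_{l,j_l}-C_{i,j_2,\dots,j_k}$, together with its cost.

**Corollary 2.** For $0<\epsilon\le\|C\|_\infty$, with probability at least $1-\rho$, an exactly feasible plan of cost at most $\mathrm{OPT}+\epsilon$ can be found using
$$\tilde O\big(n\min\{\sqrt{\|C\|_\infty/\epsilon},\ \sqrt n\}\big)$$
row queries.

For $k=2$, a row query scans one row, as does one inner step of PDASGD, which takes $\tilde O(n\|C\|_\infty/\epsilon)$ such steps. For unweighted matching, the $n^{1.5}$ end of the bound is known [20]. The corollary does not improve the nearly quadratic running time for explicitly given OT [6].

## 6 Discussions

The main open question is the optimal exponent in Section 4. A second is whether Theorem 1 extends to arbitrary convex components when $n$ is comparable to $d$. The bound on $N$ is used only in the union bound for (7) below. A third is whether the rate $1/\sqrt\epsilon$ can be reached with steps as cheap as those of PDASGD.

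## A Proof of Theorem 1

We take $C_0$ so large that $L\ge5000$ and every fixed polynomial in $L,n,d,N,1/\epsilon,1/\rho$ occurring below is at most $e^{L/100}$.

### A.1 Two Preliminary Lemmas

**Lemma 1.** Let $u,u'$ be unit vectors. Let $G$ be either $\langle u,\xi\rangle$ or $\langle u,\xi\rangle\langle u',\xi\rangle-\langle u,u'\rangle$. Every random variable $Y\in[0,Y_{\max}]$ satisfies
$$\mathbb E[|G|Y]\le L\,\mathbb EY+Y_{\max}e^{-L/4}.$$

*Proof.* In both cases, $\Pr(|G|>t)\le4e^{-(t-1)/2}$ for $t\ge1$. Hence $\mathbb E[|G|\mathbf 1_{|G|>L}]\le e^{-L/4}$. Split the expectation according to whether $|G|\le L$. ∎

We use the following case of [17, Theorem 1.3], converted from spherical to Gaussian width. Let $X$ be log-concave in $\mathbb R^d$, with mean zero and identity covariance. The convex body $Z_d$ with support function $u\mapsto(\mathbb E|\langle u,X\rangle|^d)^{1/d}$ satisfies
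$$\mathrm{gw}(Z_d)=O\big(d\ln^2(1+d)\big).\tag{4}$$

**Lemma 2.** Let $V$ be continuous and convex on a convex body $P$. Let $X$ have density proportional to $e^{-V}$ on $P$ and covariance $\Sigma$. Put $B_r=\{x\in P:V(x)\le\min_PV+r\}$.

(a) $\mathbb EV(X)\le\min_PV+d$.

(b) $\mathrm{gw}(\Sigma^{-1/2}B_r)\le C_1(d+r)\ln^2(1+d)$ for all $r\ge0$, where $C_1$ is an absolute constant.

(c) For any convex body $B$ and any random positive definite matrix $S$ with finite mean $\bar S$, we have $\mathrm{gw}(\bar S^{-1/2}B)\le\mathbb E\,\mathrm{gw}(S^{-1/2}B)$.

*Proof.* Translate so that $V$ has minimum $0$ at the origin.

(a) For $0<s\le1$, we have $sP\subseteq P$ and $V(sx)\le sV(x)$. Thus $\int_Pe^{-V}\ge s^d\int_Pe^{-sV}$, with equality at $s=1$. Taking the left derivative at $s=1$ gives the claim.

(b) Let $x\in B_d$ and $\bar x=\mathbb EX$. For $z\in P$, convexity gives $V((x+z)/2)\le V(z)+d/2$. A change of variables and Jensen's inequality yield
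$$\mathbb E|\langle u,X-\bar x\rangle|^d\ge2^{-d}e^{-d/2}\,\mathbb E\big|\big\langle u,\tfrac{x+X}2-\bar x\big\rangle\big|^d\ge4^{-d}e^{-d/2}|\langle u,x-\bar x\rangle|^d.$$
So $\Sigma^{-1/2}(B_d-\bar x)\subseteq7Z_d$, where $Z_d$ is the body of $\Sigma^{-1/2}(X-\bar x)$. Convexity also gives $B_r\subseteq\max\{1,r/d\}B_d$. Now apply (4).

(c) Put $U=\bar S^{-1/2}S\bar S^{-1/2}$ and $B'=\bar S^{-1/2}B$. The vector $\bar S^{-1/2}U^{-1/2}\xi$ has covariance $S^{-1}$, so $\mathrm{gw}(S^{-1/2}B)=\mathrm{gw}(U^{-1/2}B')$. We may assume that this has finite mean, and then $\mathbb EU^{-1/2}$ is finite. Since $s^{-1/2}\ge(3-s)/2$ and $\mathbb EU=I$, we have $\mathbb EU^{-1/2}\succeq I$. By (1) and the convexity of $D\mapsto\mathrm{gw}(DB')$,
$$\mathrm{gw}(B')\le\mathrm{gw}\big((\mathbb EU^{-1/2})B'\big)\le\mathbb E\,\mathrm{gw}(U^{-1/2}B').\qquad∎$$

### A.2 Properties of the Center

Fix a $\Delta$-state with $\Delta\ge n\epsilon$. Note that $\beta\Delta=32d$ and $\beta\le32d/\epsilon$. For a piece $p$ of $f_i$, write
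$$\tilde p=p-\ell_i,\qquad b_p=A^\top(a_p-a_{\ell_i}),\qquad\tau_i=2(u_i-\ell_i(x_0)),\qquad s_p=\tau_i-\tilde p(x_0).$$
By convexity, the inequality in (S1) also holds with $\ell_i$ in place of $p$. Adding the two inequalities, and using $\ell(x_0)\ge M^0_*$, we obtain
$$\|b_p\|\le s_p,\qquad \ell(x_0)+\sum_i\tau_i\le M_*^0+2\Delta.\tag{5}$$

Each of $f_i,m_i,\ell_i$ varies by at most $1$ on $Q$. Moreover, $m_i$ agrees with $f_i$ at the first query point of SSCP, and $\ell_i$ agrees with $m_i^0$ at a minimizer of $M^0$. Hence every model $\mathcal S\supseteq\mathcal S^0$ satisfies
$$0\le f_i-m_i\le2,\qquad0\le m_i-\ell_i\le f_i-\ell_i\le3\qquad\text{on }Q.$$

We have $\nabla_\xi h=\mathbb E[A^{-1}X\mid\omega]/\kappa$ and $\nabla^2_\xi h=\mathrm{Cov}(A^{-1}X\mid\omega)/\kappa^2$. Gaussian integration by parts therefore gives
$$A^{-1}v=\kappa\,\mathbb E[\xi h],\qquad J=\kappa\,\mathbb E[(\xi\xi^\top-I)h],\qquad Jb_p=\mathbb E[\xi\,\tilde p(X)].\tag{6}$$
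Finally, put $w_i=\mathbb E[m_i(X)-\ell_i(X)]\ge0$.

**Lemma 3.** Every model $\mathcal S\supseteq\mathcal S^0$ has the following properties.

(a) $\ell(v)+\sum_iw_i\le M_*+3\eta\Delta$ and $\sum_iw_i\le2\Delta$.

(b) $0\le\Psi(\mathcal S^0)-\Psi(\mathcal S)\le dL$.

(c) Every $p\in\mathcal S_i$ satisfies $\tilde p(v)+\frac\eta L\|Jb_p\|\le(1+\eta)w_i+\eta\Delta/n$.

(d) Let $\mathcal S'$ be obtained by enlarging $\mathcal S_i$, and let $\delta=\Psi(\mathcal S)-\Psi(\mathcal S')$. With primes denoting the quantities of $\mathcal S'$,
$$\max\{\|A^{-1}(v-v')\|,\|J-J'\|\}\le\kappa L\delta+\eta/2,\qquad w_i'-w_i\le\Delta\delta/d.$$

*Proof.* (a) Let $x^\circ$ minimize $M$ on $Q$. Since $M_*\le F(x_0)\le M^0_*+\Delta$, we have $x^\circ\in P$ and $M(x^\circ)-\ell(x^\circ)\le\Delta$. Lemma 2(a) gives $\mathbb EV_\omega(X)\le\mathbb EV_\omega(x^\circ)+d$. Discarding the nonnegative terms $\zeta_i(m_i-\ell_i)(X)$, we get
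$$\beta\,\mathbb EM(X)\le\beta M_*+\beta\eta\Delta+\mathrm{gw}(A^{-1}P)/\kappa+d\le\beta(M_*+3\eta\Delta).$$
Both claims follow, because $\mathbb EM(X)=\ell(v)+\sum_iw_i$ and $\ell(v)\ge M^0_*$.

(b) By (S2), $\Psi(\mathcal S^0)\le\ln\mathrm{vol}(P)-\beta M_*^0+d$. A minimizer $x^*$ of $F$ lies in $P$. On the subset $(1-\epsilon)x^*+\epsilon P$ of $P$, we have $M\le F\le M_*^0+2\Delta$, and so $M-\ell\le2\Delta$. Restrict the integral defining $h$ to this subset and apply Jensen's inequality. The term in $\xi$ has mean zero, so
$$\Psi(\mathcal S)\ge\ln\mathrm{vol}(P)-d\ln(1/\epsilon)-\beta M_*^0-2(1+\eta)\beta\Delta.$$
The difference is at most $d(67+\ln(1/\epsilon))\le dL$.

(c) Let $Y_1=(m_i-\ell_i)(X)\in[0,3]$ and $Y_2=(m_i-p)(X)-\min_Q(m_i-p)\in[0,2]$. Then $\mathbb EY_1=w_i$. Since $p\le m_i$, we have $0\le\mathbb EY_2\le w_i-\tilde p(v)$. By (6), $Jb_p=\mathbb E[\xi(Y_1-Y_2)]$. Lemma 1 gives
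$$\|Jb_p\|\le Lw_i+L(w_i-\tilde p(v))+5e^{-L/4}.$$
Multiply by $\eta/L$, add $\tilde p(v)$, and use $e^{-L/4}\le\epsilon\le\Delta/n$.

(d) The function $Y=h-h'$ satisfies $0\le Y\le2\beta(1+\zeta_i)$ and $\mathbb EY=\delta$. Apply (6), and then Lemma 1 to $\mathbb E[Y\mid\xi]\le4\beta$. Both norms are at most $\kappa L\delta+4\kappa\beta e^{-L/4}\le\kappa L\delta+\eta/2$.

Next, $\partial h/\partial\zeta_i=-\beta\,\mathbb E[(m_i-\ell_i)(X)\mid\omega]$. Integration by parts against the exponential density gives
$$\beta(w_i'-w_i)=\mathbb E\frac{\partial Y}{\partial\zeta_i}=\frac{\mathbb EY-\mathbb E[Y|_{\zeta_i=0}]}\eta\le\frac\delta\eta .$$
Since $1/(\beta\eta)=\Delta/d$, the claim follows. ∎

### A.3 One Visit Controls All Pieces

Call $y_1,\dots,y_L$ *good* if every piece $p$ of every component satisfies
$$\tfrac12\|Jb_p\|\le\max_j\langle Jb_p,y_j\rangle\le L\|Jb_p\|.\tag{7}$$
At each step, these vectors are drawn after $J$ is determined. They are therefore good at all $K$ steps, except with probability at most $KnN(0.7^L+Le^{-L^2/2})\le e^{-L/3}$.

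**Lemma 4.** Suppose that the vectors are good and that a visit to $i$ has drop $\delta$. Then every piece $p$ of $f_i$ satisfies
$$\tilde p(v)+\frac\eta{2L^2}\|Jb_p\|\le(1+\eta)w_i+\frac{2\Delta\delta}d+\frac{\eta\Delta}n+(4\kappa L\delta+2\eta)s_p,$$
where $v,J,w_i$ refer to the model before the visit. The left side is also at most $4$.

*Proof.* Put $E=(1+\eta)w_i+2\Delta\delta/d+\eta\Delta/n$ and $\lambda_0=2\kappa L\delta+\eta$. Apply Lemma 3(c) to the enlarged model, and then Lemma 3(d) and (5). Every returned piece $p'$ satisfies
$$\tilde p'(v)+\frac\eta L\|Jb_{p'}\|\le E+\lambda_0\|b_{p'}\|\le E+\lambda_0s_{p'}.\tag{8}$$

Since $\delta\le dL$, the visit uses some $\lambda\in[\lambda_0,2\lambda_0]$. For every piece $p$ and every $j$,
$$(1+\lambda)\tilde p(z_{j,\lambda})-\lambda\tau_i=\tilde p(v)+\frac\eta{L^2}\langle Jb_p,y_j\rangle-\lambda s_p.$$
The piece returned at $z_{j,\lambda}$ maximizes this expression over all pieces of $f_i$. By (7) and (8), the maximum is at most $E$. Now fix $p$ and choose $j$ by the lower bound in (7). This proves the first claim.

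For the second, $\tilde p(v)\le f_i(v)-\ell_i(v)\le3$. Also $\|Jb_p\|\le1$ by (6), because $\tilde p$ varies by at most $2$ on $Q$. ∎

### A.4 The Sampling Rule

Below, $\mathrm{avg}$ denotes the average over $t\in\mathcal T$.

**Lemma 5.** Except with probability $(2n+2)e^{-L}$, the multiset $\mathcal T$ is nonempty and
$$\mathrm{avg}\min\{\delta_{t,i},\theta\}\le\frac\eta{4\kappa L}\quad\text{for every }i,\tag{9}$$
$$\mathrm{avg}\sum_i\delta_{t,i}\le\frac{\eta d}2,\qquad\mathrm{avg}\,\#\{i:\delta_{t,i}>\theta\}\le\frac{\eta n\epsilon}4.\tag{10}$$

*Proof.* Let $U_t\in[0,1]$ be adapted random variables with conditional means $\mu_t$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_t(\mu_t/2-U_t)$ is a supermartingale. So, except with probability $e^{-L}$,
$$\sum_t\mu_t\le2\sum_tU_t+2L.\tag{11}$$
We condition on everything before the draw of $i_t$, so the numbers $\delta_{t,i}$ are fixed. Let $q_{t,i}$ be the weights at that moment. By Lemma 3(b), $\sum_t\delta_{t,i_t}\le dL$. Hence $\sum_iq_{t,i}\le Z:=n\theta+dL$.

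For a fixed $i$, take $U_t=\mathbf 1_{i_t=i}\min\{\delta_{t,i},\theta\}/q_{t,i}$. Then $\mu_t\ge\min\{\delta_{t,i},\theta\}/Z$. Since $q_{t+1,i}=(1+U_t)q_{t,i}$,
$$\sum_tU_t\le2\sum_t\ln(1+U_t)\le2\ln(1+dL)\le L.$$
Next take $U_t=\delta_{t,i_t}/(dL)$. Its sum is at most $1$, and $\mu_t\ge\theta\sum_i\delta_{t,i}/(ZdL)$. Applying (11) to these $n+1$ sequences and using $K\ge\Lambda Z$, we get
$$\frac1K\sum_t\min\{\delta_{t,i},\theta\}\le\frac{4L}\Lambda\quad\text{for every }i,\qquad\frac1K\sum_t\sum_i\delta_{t,i}\le\frac{4L^2d}{\Lambda\theta}.\tag{12}$$

Suppose that $\epsilon\ge1/n$. Then (12) implies (9) and (10), because $\theta\ge1$, $d/\theta^2\le n\epsilon$ and $\mathbf 1_{\delta>\theta}\le\delta/\theta$.

Suppose that $\epsilon<1/n$, so $\theta=\sqrt d$. Every retained time has $\sum_i\delta_{t,i}\le\eta\theta/2$, which gives (10). By (12) and Markov's inequality, a drawn time is discarded with probability at most $256L^2/\Lambda\le1/4$. By Hoeffding's inequality, at least $\Lambda\theta/2$ times are retained, except with probability $e^{-L}$.

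For each $i$, the sum of $\min\{\delta_{t,i},\theta\}/\theta$ over the drawn times has independent terms in $[0,1]$ and mean at most $8L$. Its exponential moment is at most $e^{16L}$, so it exceeds $17L$ with probability at most $e^{-L}$. The left side of (9) is then at most $34L/\Lambda\le\eta/(4\kappa L)$. ∎

### A.5 Proof of Theorem 1

We show that the output of a phase is a $\Delta/2$-state whenever (7) holds at all steps and the conclusions of Lemma 5 hold.

**Condition (S1).** Let $w_{t,i}$ be the value of $w_i$ for $\mathcal S^t$, and define
$$e_i=\mathrm{avg}\Big[(1+\eta)w_{t,i}+\frac{2\Delta\delta_{t,i}}d+\frac{\eta\Delta}n+4\cdot\mathbf 1_{\delta_{t,i}>\theta}\Big].$$
Use the first bound of Lemma 4 when $\delta_{t,i}\le\theta$ and the second otherwise. After averaging, (9) shows that every piece of $f_i$ satisfies
$$\tilde p(\bar v)+\frac\eta{2L^2}\|\bar Jb_p\|\le e_i+3\eta s_p.$$
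Add $4\eta\tilde p(x_0)=4\eta(\tau_i-s_p)$ and use $\|b_p\|\le s_p$. This gives
$$(1+4\eta)\tilde p(x_1)+\eta\|b_p\|+\frac\eta{2L^2}\|\bar Jb_p\|\le e_i+4\eta\tau_i.$$
By the definition of $A_1$ and $1+4\eta\le2$,
$$p(x_1)+\|A_1^\top(a_p-a_{\ell_i})\|\le u_i':=\ell_i(x_1)+\frac{e_i+4\eta\tau_i}{1+4\eta}.$$

Lemma 3(a), (10) and $n\epsilon\le\Delta$ give $\ell(\bar v)+\sum_ie_i\le M_*^K+8\eta\Delta$. Together with (5),
$$(1+4\eta)\sum_iu_i'\le M^K_*+8\eta\Delta+4\eta(M_*^0+2\Delta)\le(1+4\eta)M_*^K+16\eta\Delta.$$
Thus $\sum_iu_i'\le M^K_*+\Delta/2$.

**Condition (S2).** The new set is $P_1=\{x\in Q:M^K(x)\le M^K_*+\Delta\}$. On $P_1$, every intermediate model satisfies $M^t\le M_*^0+2\Delta$ and $M^t-\ell\le2\Delta$. In particular, $P_1\subseteq P$. For every $t$ and $\omega$, it follows that $V_\omega\le\min_PV_\omega+r(\omega)$ on $P_1$, where
$$r(\omega)=2\beta\Delta\big(1+\max_i\zeta_i\big)+\frac1\kappa\max_{x,x'\in P}\langle\xi,A^{-1}(x-x')\rangle.$$
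Since $\mathbb E\max_i\zeta_i\le\eta(1+\ln n)$, condition (S2) gives $\mathbb Er(\omega)\le(68+2\ln n)d$.

The matrix $\kappa\bar J$ is the mean of $\mathrm{Cov}(A^{-1}X\mid\omega)$ over $\omega$ and $t\in\mathcal T$. Lemma 2(b) and (c), in the coordinates $A^{-1}x$, give
$$\mathrm{gw}\big((\kappa\bar J)^{-1/2}A^{-1}P_1\big)\le C_1(69+2\ln n)\,d\ln^2(1+d)\le L^3d.$$
Moreover, $(I+\bar J/(2L^2))^2\succeq2\bar J/L^2$. By (1),
$$\mathrm{gw}(A_1^{-1}P_1)\le\frac2\eta\,L\sqrt{\kappa/2}\;L^3d\le46L^{8.5}d\le\kappa d.$$

**Initialization and total cost.** The initial triple is a $2n$-state. For (S1), take $g_i=0$ and $u_i=f_i(x_0)+1$. The number $\|A^\top a_p\|$ is the standard deviation of $p$ on $Q$, so it is at most $1$. Also $M_*^0\ge F(x_0)-n$. Condition (S2) follows from Lemma 2(b) with $V=0$ on $Q$.

There are at most $L$ phases. Each fails with probability at most $e^{-L/4}\le\rho/L$. If none fails, the final state has $\Delta\le n\epsilon$, and (S1) gives (3).

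A phase makes at most $K+n\lceil\Lambda\theta\rceil$ visits of $L(L+1)$ calls each. The total is $O(L^{16}(n\theta+d))$, and $n\theta\le n+\min\{\sqrt{nd/\epsilon},n\sqrt d\}$. ∎

## B Proof of Theorem 2

**Construction.** Let $B=\lfloor24n\epsilon\rfloor+1$, so that $d/B\ge T/25$, and let $\Gamma=4\sqrt{\ln n}$. For an integer $H$, put $s=\lceil4H^2\Gamma^2\rceil$ in case (a) and $s=\lceil2H\Gamma^2\rceil$ in case (b). Choose the largest $H$ with $B(H+1)s\le d$, and set $\gamma=1/(2H)$. Then $H=\Omega((T/\ln n)^{1/3})$ in case (a) and $H=\Omega((T/\ln n)^{1/2})$ in case (b). For large $C_2$, we have $H\ge8$.

Choose disjoint coordinate blocks $x_{b,j}\in\mathbb R^s$ for $1\le b\le B$ and $0\le j\le H$. Draw independent uniform sign vectors $\sigma_{b,j}$, and put $\psi_{b,j}(x)=\langle\sigma_{b,j},x_{b,j}\rangle/s$. For $j\ge1$, *link* $(b,j)$ is the function $(\psi_{b,j-1}-\psi_{b,j})/2$.

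In case (a), let $W(x)=\gamma\max\{1,\|x\|_\infty\}$. In case (b), let $W(x)$ be the maximum of $\gamma$ and all values $\langle y,x_{b,j}\rangle$ with $\|y\|\le\Gamma/s$ and $|\langle y,\sigma_{b,j}\rangle|\le\gamma$.

Give each chain $b$ its own group of $n_0=\lfloor n/B\rfloor\ge2H$ components. Assign its links to distinct uniformly random members of the group, called their *holders*. For a holder, set
$$3f_i=\max\{W,\text{its link}\}-\frac1{2n}\sum_b\psi_{b,0}.$$
For every other component, omit the link. Ties are resolved in favor of $W$. All slopes of $f_i$ have $\ell_1$ norm at most $1/2$, and in case (a) there are at most $2d+2$ pieces.

The point with blocks $(1-j/H)\sigma_{b,j}$ shows that
$$3\min_QF\le n\gamma-B/2.\tag{13}$$

**Hidden information.** Fix a deterministic algorithm making $q\le nH/200\le BHn_0/100$ calls. We simulate the oracle with counters $t_b$, initially zero, and reveal each $\sigma_{b,0}$. When the holder of link $(b,t_b+1)$ is queried, we reveal $\sigma_{b,t_b+1}$ and increase $t_b$. We then answer while ignoring links with $j>t_b$. In case (b), we also ignore the constraints on $y$ that involve unrevealed signs.

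Unrevealed signs are independent of the simulated transcript. By Hoeffding's inequality and a union bound, except with probability $2n^{-5}$, every query point and the output satisfy
$$|\langle\sigma_{b,j},x_{b,j}\rangle|\le\Gamma\|x_{b,j}\|$$
for all signs unrevealed at that time. In case (b), when $x_{b,j}\ne0$, this makes $y=\Gamma x_{b,j}/(s\|x_{b,j}\|)$ admissible, so the ignored constraints do not change the answer. In both cases, it gives $|\psi_{b,j}(x)|\le W(x)$. The ignored links are then at most $W$, and the simulation agrees with the true oracle.

Between changes of $t_b$, each of the first $n_0/4$ queries to group $b$ finds the next holder with conditional probability at most $4/n_0$. At most $4q/n_0$ searches last longer. Hence $\mathbb E\sum_bt_b\le8q/n_0\le0.08BH$. With probability above $0.8$, the simulation is exact and $\sum_bt_b\le BH/2$.

**Error of the output.** Let $\hat x\in Q$ be the output on this event, and write $\hat W=W(\hat x)\ge\gamma$. If $t_b<H$, the first $t_b+1$ links of chain $b$ telescope. That chain contributes at least
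$$-\tfrac12\psi_{b,t_b+1}(\hat x)-(t_b+1)\hat W\ge-(t_b+2)\hat W$$
to $3F(\hat x)-n\hat W$. If $t_b=H$, it contributes at least $-1/2=-H\gamma$, so the same bound holds. Since $n\ge B(H+2)$,
$$3F(\hat x)\ge\gamma\Big(n-\sum_b(t_b+2)\Big)\ge n\gamma-\frac B4-\frac BH.$$
By (13), the error in $F/n$ is at least $B/(24n)>\epsilon$. Averaging over the random seed extends the conclusion to randomized algorithms. ∎

## C Proof of Corollary 1

Let $Q=[-R,R]^d$ and $f_i(x)=\max_p(\langle r_p-b,x\rangle-c_p)/(4R)$. Feasibility gives $\|b\|_1\le1$, so Assumption 1 holds. Apply Theorem 1 with accuracy $\epsilon/(4R)$, and let $\pi_i$ be the coefficients of $\ell_i$ in the certificate. Then
$$-c(\pi)-R\|r(\pi)-b\|_1=\frac{4R}n\min_Q\sum_i\ell_i\ge\frac{4R}nF(\hat x)-\epsilon\ge-\mathrm{OPT}-\epsilon.$$
The last inequality is weak duality. ∎

## D Proof of Corollary 2

Let the marginals be $\alpha^1,\dots,\alpha^k$. Split each row $i$ of positive mass into $n_i=\lceil n\alpha^1_i\rceil$ blocks. There are $n'\le2n$ blocks, and $\chi_i=n'\alpha_i^1/n_i\le2$. The option $(j_2,\dots,j_k)$ has cost $\chi_iC_{i,j_2,\dots,j_k}$ and resource vector $\chi_i(e_{j_2},\dots,e_{j_k})/(2k-2)$, where the $e_j$ are standard basis vectors. A best response is one row query with rescaled prices.

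Apply Corollary 1 with $b=(\alpha^2,\dots,\alpha^k)/(2k-2)$ and $R=(k-1)\|C\|_\infty$. It gives a plan $\Pi$ with first marginal $\alpha^1$, whose other marginals $\Pi^l$ satisfy
$$\langle C,\Pi\rangle+\frac{\|C\|_\infty}2\sum_{l\ge2}\|\Pi^l-\alpha^l\|_1\le\mathrm{OPT}+\epsilon.$$

Draw a tuple from $\Pi$, and resample each coordinate $l\ge2$ through a maximal coupling of $\Pi^l$ and $\alpha^l$. The law of the new tuple is an exactly feasible plan. The tuple changes with probability at most $\frac12\sum_l\|\Pi^l-\alpha^l\|_1$, so this plan has cost at most $\mathrm{OPT}+\epsilon$. ∎
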